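\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\MQ}{\mathfrak{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{How many models does a Minimax Quantile lower bound need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds on minimax quantiles are usually proved by exhibiting a few hard models. We ask how many are needed, and answer this question for the two-armed Gaussian bandit with horizon $T$. Two models suffice at risk levels $\delta\le 1/4$, but no fixed number suffices on all of $(0,1/2)$. At $\delta=1/2-\epsilon$, the minimax quantile of the regret has order $1+\sqrt{\epsilon T}$, whereas the known two-point bound has order $\epsilon\sqrt T$. We determine, up to universal constants, the best bound that any $m$ models can give. Its exponent in $\epsilon$ is $1/2+1/(2^m-2)$, and $\log_2\log(1/\epsilon)+O(1)$ models are necessary and sufficient for the true rate. The proofs rest on a chained Le Cam inequality and a matching mixture construction. As an application, we find the order of the minimax quantile of the $K$-armed Gaussian bandit for every $K$, $T$ and $\delta$.
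\end{abstract}

\section{Introduction}

The minimax quantile is the smallest loss that an algorithm can guarantee with probability $1-\delta$ in every environment. Ma et al.~\cite{ma} developed lower-bound methods for it in estimation. Bongole et al.~\cite{bzos} carried these methods to the interactive statistical decision making (ISDM) framework of Chen et al.~\cite{chen}. For the two-armed Gaussian bandit, their Le Cam method gives the lower bound
\begin{equation}\label{eq:source}
\sqrt{\frac T2\,\log\frac1{4\delta(1-\delta)}},\qquad 0<\delta<\tfrac12 .
\end{equation}
As $\delta\to0$ this has the correct order $\sqrt{T\log(1/\delta)}$, and two models are enough to prove it. At the other end of the range lies the guessing threshold $\delta=1/2$. There the minimax quantile is zero, since one can choose an arm by a coin flip and never leave it. At $\delta=1/2-\epsilon$, the bound \eqref{eq:source} is about $\epsilon\sqrt{2T}$. Is this the true price of beating a coin flip by $\epsilon$? If it is not, how many hard models does it take to find the true price?

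We show that \eqref{eq:source} is loose by an unbounded factor, and that so is every argument based on a bounded number of models. The reason is a conflict between scales. To keep the regret below $r$ at gap $g$, an algorithm may pull the wrong arm at most $r/g$ times. The long exploration that helps at a small gap therefore causes failure at larger gaps, and this failure must be paid for by the advantage that shorter exploration earns at those gaps. Each additional model enforces this constraint at one more scale.

Our contributions are as follows.
i.~We introduce the $m$-point minimax quantile, the best lower bound that $m$ models can certify.
ii.~We prove a chained Le Cam inequality for ISDM, and a mixture construction that matches it.
iii.~For the two-armed Gaussian bandit, we determine the $m$-point minimax quantile at $\delta=1/2-\epsilon$ up to constants free of $m$, $T$ and $\epsilon$ (Theorem~\ref{thm:hierarchy}). For $m=2,3,4$ and large $T$, its ratio to $\sqrt T$ has order
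\[
\epsilon,\qquad \frac{\epsilon^{2/3}}{\log^{1/6}(1/\epsilon)},\qquad \frac{\epsilon^{4/7}}{\log^{3/14}(1/\epsilon)},
\]
while the truth is $\epsilon^{1/2}$ (Corollary~\ref{cor:count}).
iv.~For $K$ arms and every $\delta<1-1/K$, we show that the minimax quantile has order
\[
\min\Big\{T,\ 1+\sqrt{(K-1)\,T\log\tfrac{K-1}{K\delta}}\Big\}
\]
(Theorem~\ref{thm:K}).
v.~We show that a bounded number of models can also fail at small risk levels (Corollary~\ref{cor:faulty}).

\section{Framework}

An ISDM problem~\cite{chen} has an outcome space $\mathcal X$, a model class $\mathcal M$, a set $\mathcal D$ of algorithms and a loss $L(M,x)\ge0$. Running $\ALG\in\mathcal D$ in $M\in\mathcal M$ produces $X\sim\PP^{M,\ALG}$. Algorithms may randomize, so $\mathcal D$ is closed under finite mixtures. We call $\ALG$ \emph{$(r,\delta)$-valid} on $\mathcal S\subseteq\mathcal M$ if $\PP^{M,\ALG}(L(M,X)\le r)\ge1-\delta$ for all $M\in\mathcal S$.

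\begin{definition}[Minimax Quantile]
For $\mathcal S\subseteq\mathcal M$, let $\MQ(\delta;\mathcal S)$ be the infimum of those $r\ge0$ for which some algorithm is $(r,\delta)$-valid on $\mathcal S$. Put $\MQ(\delta):=\MQ(\delta;\mathcal M)$.
\end{definition}

Distribution functions are right-continuous, so $\MQ(\delta)$ is the strict minimax quantile of~\cite{bzos}. Their lower minimax quantile satisfies $\MQ(\delta+\xi)\le\MQ_-(\delta)\le\MQ(\delta)$ for small $\xi>0$ \cite[Thm.~2]{bzos}. Our rates are continuous in $\delta$ below the guessing threshold, so they hold for $\MQ_-$ as well.

We measure the size of a lower-bound argument by the number of models on which it requires the algorithm to succeed.

\begin{definition}[$m$-point Minimax Quantile]
For $m\ge2$,
\[
\MQ^{(m)}(\delta):=\sup_{\mathcal S\subseteq\mathcal M,\ |\mathcal S|\le m}\MQ(\delta;\mathcal S).
\]
\end{definition}

The family $\mathcal S$ may depend on $\delta$ and on the horizon, but it is chosen before the algorithm. Le Cam's two-point method cannot exceed $\MQ^{(2)}$. Fano's method with a prior on $m$ models cannot exceed $\MQ^{(m)}$, whatever divergence and reference law it uses.

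\section{Main Results}

\noindent\textbf{Conventions.}
Logarithms are natural unless a base is shown. We write $A\asymp B$ if $A/B$ lies between two positive universal constants, and $\EE[Z;E]$ for $\EE[Z\mathbf 1_E]$. For $k\ge1$ and $Y\ge1$, put
\[
w_k(Y):=1+2^{-k}\log Y,\qquad F_k(Y):=Y^{2^{-k}-1}\,w_k(Y)^{\frac12-2^{-k}} .
\]
For $m\ge2$ and $0<\epsilon<1$, put
\[
\alpha_m:=\frac1{2-2^{2-m}}=\frac12+\frac1{2^m-2},\qquad
\psi_m(\epsilon):=\frac{\epsilon^{\alpha_m}}{\big(1+2^{1-m}\log(1/\epsilon)\big)^{(1-\alpha_m)/2}} .
\]

\subsection{A bridge between advantage and loss.}

In the bandit, $F_{m-1}(T/r^2)$ will be the order of the best advantage over guessing that regret $r$ allows on the hardest $m$ models. The function $\psi_m$ inverts this relation.

\begin{lemma}\label{lem:invert}
The function $\sqrt Y\,F_k(Y)$ is non-increasing and at most $1$. If $m=k+1$ and $Y_*=\psi_m(\epsilon)^{-2}$, then $Y_*\ge1$ and $\epsilon\le F_k(Y_*)\le2\epsilon$.
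\end{lemma}

\begin{proof}
Put $s=\frac12-2^{-k}\in[0,\frac12]$. Then $\sqrt Y F_k(Y)=(w_k(Y)/Y)^s$, and $w_k(Y)/Y$ decreases from $1$. Next, $1-2^{-k}=1/(2\alpha_m)$ and $s=(1-\alpha_m)/(2\alpha_m)$, so
\[
F_k(Y_*)=\epsilon\,\big(w_k(Y_*)/w_k(1/\epsilon)\big)^{s}.
\]
Since $1/\epsilon\le Y_*\le\epsilon^{-3}$, the ratio in parentheses lies in $[1,3]$.
\end{proof}

\subsection{Tools based on chaining Le Cam's method.}

We first give a converse that uses nested success events, one for each scale.

\begin{theorem}[Chained Le Cam inequality]\label{thm:chain}
Let $Q$ be a law on $\mathcal X$, let $U$ be a real statistic, and let $E_1\subseteq\dots\subseteq E_J$ be events. Let $1\le y_1\le\dots\le y_J$ and $\eta>0$. Suppose that for every $j\le J$,
\begin{align}
&\EE_Q[e^{\lambda U};E_j]\le2e^{\lambda^2y_j}\quad\text{for all }\lambda\ge0,\tag{H1}\\
&\EE_Q[e^{\theta_jU};E_j]\ge Q(E_J)+\eta\quad\text{for some }\theta_j\in[0,1/y_j].\tag{H2}
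\end{align}
Then
\begin{equation}\label{eq:chain}
\eta\ \le\ \frac{e^2\sqrt{y_1}}{y_J}\prod_{j=1}^{J-1}\bigg(1+\frac{e^2\sqrt{y_{j+1}\log(ey_j)}}{y_j}\bigg).
\end{equation}
\end{theorem}

\begin{proof}
\emph{i) (a rare event gains little from tilting).} Let $B\subseteq E_j$ have $Q(B)\le\rho$, and suppose that $\max\{1,\log(2/\rho)\}\le\ell\le y_j$. Put $\lambda=(\ell y_j)^{-1/2}\ge1/y_j$. H\"older's inequality and (H1) give
\[
\EE_Q[e^{\lambda U};B]\le\rho^{1-1/\ell}\big(2e^{\ell^2\lambda^2y_j}\big)^{1/\ell}=e\rho\,(2/\rho)^{1/\ell}\le e^2\rho .
\]
By convexity, $e^{\theta U}-1\le(\theta/\lambda)e^{\lambda U}$ for $0\le\theta\le\lambda$. Hence
\begin{equation}\label{eq:rare}
\EE_Q[e^{\theta U}-1;B]\le e^2\theta\rho\sqrt{\ell y_j}\qquad(0\le\theta\le1/y_j).
\end{equation}

\emph{ii) (induction over scales).} Let $A_1=e^2\sqrt{y_1}$ and $A_{j+1}=A_j\big(1+e^2\sqrt{y_{j+1}\log(ey_j)}/y_j\big)$. We claim that
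\begin{equation}\label{eq:ind}
\EE_Q[e^{\theta U}-1;E_j]\le\theta A_j\qquad(0\le\theta\le1/y_j).
\end{equation}
For $j=1$, use \eqref{eq:rare} with $\rho=\ell=1$. If \eqref{eq:ind} holds for some $j<J$, then (H2) gives
\[
Q(E_{j+1}\setminus E_j)\le Q(E_J)-Q(E_j)\le\EE_Q[e^{\theta_jU}-1;E_j]\le A_j/y_j .
\]
Apply \eqref{eq:rare} at index $j+1$ to $B=E_{j+1}\setminus E_j$, with $\rho=A_j/y_j$ and $\ell=\log(ey_j)$. This choice is allowed because $A_j\ge2$ and $\log(ey_j)\le y_j\le y_{j+1}$. Adding the result to \eqref{eq:ind} proves the claim for $j+1$.

\emph{iii) (last scale).} By (H2) and \eqref{eq:ind}, $\eta\le\EE_Q[e^{\theta_JU}-1;E_J]\le A_J/y_J$.
\end{proof}

\begin{remark}
In applications, $Q=\PP^{M_0,\ALG}$, the event $E_j$ is success under a model $M_j$, and $e^{\theta_jU}$ dominates the likelihood ratio of $M_j$ on $E_j$. If $E_J$ forces failure under $M_0$, then $(r,\frac12-\epsilon)$-validity gives (H2) with $\eta=2\epsilon$. The case $J=1$ is a two-point argument in the spirit of \cite[Thm.~4]{bzos}. The further models show that the outer layers $E_{j+1}\setminus E_j$, on which the likelihood ratio fluctuates most, must be rare.
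\end{remark}

The next corollary selects the scales.

\begin{corollary}[Choice of grid]\label{cor:grid}
There is a universal $C_0\ge1$ with the following property. For all $k\ge1$ and $Y\ge1$, some grid $1\le y_1\le\dots\le y_J=Y$ with $J\le k$ makes the right side of \eqref{eq:chain} at most $C_0F_k(Y)$. If $J$ is unrestricted, some grid ending at $Y$ makes it at most $2C_0/Y$.
\end{corollary}

\begin{proof}
Let $w=w_k(Y)\le Y$ and $v_j=8^{j-1}w(Y/w)^{2^{j-k}}$. This sequence increases and $v_k\ge Y$. Let $J$ be the first index with $v_J\ge Y$, and put $y_j=\min\{v_j,Y\}$. Then $\sqrt{y_1}/Y\le\sqrt{v_1}/Y=F_k(Y)$. Moreover,
\[
\frac{v_{j+1}}{v_j^2}=\frac{8^{2-j}}w,\qquad
\log(ev_j)\le w+(j-1)\log8+2^j(w-1)\le2^{j+1}w .
\]
So the $j$th factor in \eqref{eq:chain} is at most $1+12e^22^{-j}$, and we may take $C_0=e^2\prod_{j\ge1}(1+12e^22^{-j})$. The last claim follows because $F_k(Y)\to1/Y$ as $k\to\infty$.
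\end{proof}

\subsection{Tools based on mixtures of algorithms.}

We now turn to achievability. Fix a loss level $r$ and models $M_1,\dots,M_{k+1}$, and define the advantage
\[
\adv_i(\ALG):=\PP^{M_i,\ALG}\big(L(M_i,X)\le r\big)-\tfrac12 .
\]
It is affine under mixtures and is never below $-1/2$.

\begin{theorem}[Mixing across scales]\label{thm:mix}
Let $1\le y_1\le\dots\le y_k\le Y$ and $c\in(0,1]$. Suppose that the following algorithms exist.
\begin{itemize}
\item[(a)] $G$, with $\adv_i\ge0$ for all $i$, and $B_*$, with $\adv_{k+1}=1/2$.
\item[(b)] $B_1$, with $\adv_i\ge c\sqrt{y_1}/y_i$ for $i\le k$, and $\adv_{k+1}\ge0$.
\item[(c)] For each $2\le j\le k$ with $y_j>1$ and each $d\in[1,y_j]$, an algorithm $B_{j,d}$ with
\[
\adv_{j-1}\ge-\frac1{2d},\qquad
\adv_i\ge\frac{c\sqrt{y_j\log(ed)}}{d\,y_i}\quad(j\le i\le k),\qquad \adv_{k+1}\ge0 .
\]
\end{itemize}
Then some mixture of them has $\adv_i\ge c^2F_k(Y)/96$ for all $i\le k+1$.
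\end{theorem}

\begin{proof}
\emph{i) (budgets).} Put $D=4/c$, $d_1=D\sqrt{y_1}$, and
\[
d_j=\min\Big\{\frac{y_j}{y_{j-1}},\ D\sqrt{\frac{y_j}{\log(ed_{j-1})}}\Big\}\qquad(2\le j\le k).
\]
Let $\gamma_0=1$ and $\gamma_j=\gamma_{j-1}/d_j$. Call $j$ \emph{active} if $j=1$ or $d_j<y_j/y_{j-1}$.

We have $1\le d_j\le D\sqrt{y_j}$ by induction. Indeed, $1\le\log(ed_{j-1})\le d_{j-1}\le Dy_{j-1}$, so the second term of the minimum lies between $\sqrt{Dy_j/y_{j-1}}\ge2$ and $D\sqrt{y_j}$. If $j\ge2$ is active, it follows that $d_j\ge2$ and $y_j>Dy_{j-1}\ge d_{j-1}$. In particular $B_{j,d_{j-1}}$ is available.

Each active index at least halves $\gamma$. If $j_1<j_2<\cdots$ are the active indices that are at least $i+2$, then $\gamma_{j_1-2}\le\gamma_i$, and $\gamma_{j_s-2}\le2^{2-s}\gamma_i$ for $s\ge2$. Thus
\begin{equation}\label{eq:sum}
\sum_{j\ge i+2,\ j\text{ active}}\gamma_{j-2}\le3\gamma_i\qquad(0\le i\le k).
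\end{equation}

\emph{ii) (the mixture).} Let $\beta=1/6$. Give weight $\beta$ to $B_1$, weight $\beta\gamma_{j-2}$ to $B_{j,d_{j-1}}$ for each active $j\ge2$, and weight $2\beta\gamma_k$ to $B_*$. By \eqref{eq:sum} these weights total at most $1$. Give the rest to $G$.

Fix $i\le k$, and let $j$ be the last active index with $j\le i$. Then $\gamma_i=\gamma_jy_j/y_i$. By (b) or (c), the component indexed by $j$ contributes at least $\beta cD\gamma_jy_j/y_i=4\beta\gamma_i$ to $\adv_i$. Earlier components and $G$ contribute non-negative amounts. The component indexed by $i+1$, if present, costs at most $\beta\gamma_{i-1}/(2d_i)=\beta\gamma_i/2$. Later ones cost at most $3\beta\gamma_i/2$ in total by \eqref{eq:sum}, and $B_*$ costs at most $\beta\gamma_k\le\beta\gamma_i$. Hence $\adv_i\ge\beta\gamma_i\ge\beta\gamma_k$. On $M_{k+1}$, no component contributes a negative amount and $B_*$ contributes $\beta\gamma_k$. It remains to prove $\gamma_k\ge F_k(Y)/D^2$.

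\emph{iii) (the last budget).} Put $d_0=1$ and
\[
\sigma_j=\log(D^2Y)-\sum_{i=j}^k\log d_i\qquad(0\le j\le k+1).
\]
Write $\sigma=\sigma_0=\sigma_1$, so that $\gamma_k=e^\sigma/(D^2Y)$. For $1\le j\le k$, the bounds $d_i\le y_i/y_{i-1}$ give $\log(D^2y_j)\le\sigma_{j+1}$. We also have $2\log d_j\le\log(D^2y_j)-\log(1+\log d_{j-1})$. As $\log d_j=\sigma_{j+1}-\sigma_j\ge0$, these combine to
\[
\sigma_{j+1}\le\Gamma(\sigma_{j-1},\sigma_j),\qquad\Gamma(u,v):=2v-\log\big(1+(v-u)_+\big).
\]
In particular $\sigma\le\sigma_2\le2\sigma$, so $\sigma\ge0$.

Define $s_0=s_1=\sigma$, $s_2=2\sigma$, and $s_{j+1}=2s_j-\log(1+\sigma)$ for $j\ge2$. Then $s_j-s_{j-1}\ge\sigma$ for $j\ge2$, so $\Gamma(s_{j-1},s_j)\le s_{j+1}$ for all $j\ge1$. Since $\Gamma$ is non-decreasing in both arguments, $\sigma_j\le s_j$ by induction. Therefore
\[
\log Y\le\sigma_{k+1}\le s_{k+1}=2^k\sigma-(2^{k-1}-1)\log(1+\sigma).
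\]
This gives first $1+\sigma\ge w_k(Y)$, and then $\sigma\ge2^{-k}\log Y+(\frac12-2^{-k})\log w_k(Y)$. That is, $e^\sigma\ge YF_k(Y)$.
\end{proof}

\section{Relation to Prior Works}

The closest results are \eqref{eq:source}, from \cite[Thm.~5]{bzos}, and its extended version~\cite{bzos2}. The latter passes to bounded means, keeps the two-point argument for two arms, and adds a Fano bound of $\sqrt{KT\log(1/\delta)}$ type for $K$ arms. It names sharper multi-model bounds as a direction for future work. Esposito~\cite{esposito} derives Fano- and Le Cam-type quantile bounds in estimation from a Neyman--Pearson metaconverse. Such methods sharpen the inequality that is applied to a given prior. Theorem~\ref{thm:hierarchy} below exhibits an obstacle that no sharper inequality removes, namely the size of the support of the prior.

High-probability regret lower bounds for bandits appear in \cite[Ch.~17]{ls} and \cite{gl}. Trade-offs between expected regret and regret tails are studied in \cite{szz,leeoh}. These works concern the dependence on $\log(1/\delta)$, and the order $\sqrt{KT\log(1/\delta)}$ for small $\delta$ follows from \cite{ls,leeoh}. We claim no novelty in that regime. To our knowledge, neither the order of the minimax quantile near the guessing threshold nor the $m$-point hierarchy has been determined before.

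Several ingredients are borrowed. Our first base algorithm is Wald's sequential test~\cite{wald}, used as an explore-then-commit rule as in~\cite{gkl}. The first step of the $K$-armed converse is the standard data-processing argument, in the form of~\cite{gms}. The $K$-armed upper bound away from the threshold uses a theorem of Lee and Oh~\cite{leeoh}. Lower bounds that gain logarithmic or iterated-logarithmic factors by using many instances at once are known in sequential testing~\cite{farrell} and best-arm identification~\cite{cl}. Finally, doubly exponential grids and the exponents $1/(2-2^{1-k})$ are familiar from bandits with $k$ batches~\cite{prcs,ghrz}. There the learner is limited to $k$ scales, and the exponent is that of $T$. Here the learner is unrestricted, the lower-bound argument is limited to $k$ scales, and the exponent is that of $\epsilon$.

\section{The two-armed Gaussian Bandit}

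We set up the problem for $K$ arms and take $K=2$ in this section. A model is a vector $\mu\in\mathcal M=[0,1]^K$. In round $t\le T$ the algorithm chooses an arm $\pi_t$ and observes $o_t\sim\mathcal N(\mu_{\pi_t},1)$. With $N_a$ the total number of pulls of arm $a$, the loss is the regret $L=\sum_a(\max_{a'}\mu_{a'}-\mu_a)N_a$. As in~\cite{bzos2}, the means are bounded; otherwise the first pull alone makes $\MQ(\delta)$ infinite for $\delta<1/2$.

Let $Q=\PP^{\mu,\ALG}$ be a reference law, and put $S_a=\sum_{t:\pi_t=a}(o_t-\mu_a)$. For every $v\in\mathbb R^K$,
\begin{equation}\label{eq:lr}
\frac{d\PP^{\mu+v,\ALG}}{dQ}=\exp\sum_a\big(v_aS_a-v_a^2N_a/2\big),
\end{equation}
and so the right side has mean one under $Q$. For two arms, the \emph{gap} is $g=|\mu_1-\mu_2|$. We need two base algorithms.

\begin{lemma}[Sequential test]\label{lem:sprt}
For every $r\ge200$, some algorithm has $\PP(L>r)\le\frac12e^{-gr/800}$ in every model with gap $g>0$. Consequently,
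\begin{equation}\label{eq:sprt}
\MQ(\delta)\le200+\sqrt{800\,T\log(1/(2\delta))}\qquad(0<\delta\le1/2).
\end{equation}
\end{lemma}

\begin{proof}
Put $b=r/200\ge1$ and $x=gb$. Pull the arms in pairs until their reward sums differ by at least $b$, and then keep the leader. Let $W_n$ be the sum for the better arm minus the sum for the other after $n$ pairs. Extend it beyond the horizon as a random walk with $\mathcal N(g,2)$ steps, and let $\tau=\min\{n:|W_n|\ge b\}$. If $W_\tau>0$, then $L\le g\tau$.

The likelihood ratio of drift $g$ to drift $-g$ is $e^{gW_n}$. By symmetry, $\PP(W_\tau<0)\le e^{-x}\PP(W_\tau>0)$. Hence $\PP(W_\tau<0)\le1/(1+e^x)\le\frac12e^{-x/2}$. It suffices to show that $\PP(\tau>r/g)\le\frac x8e^{-x/2}$, because the two probabilities then sum to at most $\frac12e^{-x/2}(1+x/4)\le\frac12e^{-x/4}$.

Suppose $x\le1$. Over a block of $\lceil4b^2\rceil\le5b^2$ steps, the increment of the walk lies in $(-2b,2b)$ with probability at most $1/\sqrt\pi$. Thus $\EE\tau\le12b^2$, and Markov's inequality gives $\PP(\tau>r/g)\le0.06x\le\frac x8e^{-x/2}$.

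Suppose $x>1$, and put $n=\lfloor r/g\rfloor$. Then $ng^2\ge(r-1)g\ge199x$, and
\[
\PP(\tau>r/g)\le\PP(W_n<b)\le e^{x/2}\,\EE e^{-gW_n/2}=e^{x/2-ng^2/4}\le e^{-49x}\le\tfrac x8e^{-x/2}.
\]
Finally, $L>r$ requires $g>r/T$. So $\PP(L>r)\le\frac12e^{-r^2/(800T)}$ in every model, which gives \eqref{eq:sprt}.
\end{proof}

\begin{lemma}[One-sided exploration]\label{lem:etc}
There is a universal $c_1>0$ with the following property. Let $r\ge200$ and $1\le d\le y\le T/r^2$, and fix an arm $a$. Some algorithm satisfies both of the following.
\begin{itemize}
\item[(a)] If $a$ is optimal, then $\PP(L\le r)\ge\frac12-\frac1{2d}$.
\item[(b)] If the gap is $1/(ry')$ with $y'\ge y$, then $\PP(L\le r)\ge\frac12+c_1\sqrt{y\log(ed)}/(d\,y')$, whichever arm is optimal.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $p=1/(2d)$, $z=\Phi^{-1}(1-p)\ge0$ and $n=\lfloor r^2y/2\rfloor\le T/2$. With probability $1/(2\Phi(z))$, pull each arm $n$ times. Then keep $a$ if its reward sum leads by more than $z\sqrt{2n}$, and keep the other arm if it does not. With the remaining probability, play $a$ throughout. That remaining probability is $1-\frac1{2(1-p)}\ge\frac12-p$, which proves (a).

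For (b), exploration costs $gn\le r/2$, so keeping the optimal arm ensures $L\le r$. Put $x=g\sqrt{n/2}$, which satisfies $\sqrt{y/8}/y'\le x\le1/(2\sqrt y)$. The probability of keeping the optimal arm is $1-\Phi(z-x)/(2\Phi(z))$ if $a$ is optimal, and $\Phi(z+x)/(2\Phi(z))$ otherwise. Both are at least $\frac12+\frac x2\phi(z+x)$.

From $p\le\frac12e^{-z^2/2}$ we get $z^2\le2\log d\le y$. Hence $zx+x^2/2\le5/8$ and $\phi(z+x)\ge\phi(z)/2$. Lastly, $d\,\phi(z)/\sqrt{\log(ed)}$ is a positive continuous function of $d\ge1$, and by Mills' ratio it tends to $1/\sqrt2$ as $d\to\infty$. It is therefore bounded below by a positive constant.
\end{proof}

We can now identify the best bound available from $m$ models.

\begin{theorem}[The $m$-point hierarchy]\label{thm:hierarchy}
For the two-armed Gaussian bandit, uniformly over $m\ge2$, $T\ge1$ and $0<\epsilon\le1/4$,
\[
\MQ^{(m)}\big(\tfrac12-\epsilon\big)\ \asymp\ 1+\sqrt T\,\psi_m(\epsilon).
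\]
\end{theorem}

\begin{proof}
Put $k=m-1$ and $Y_*=\psi_m(\epsilon)^{-2}$.

\emph{i) (converse).} In one of the models $(1,0)$ and $(0,1)$, the first pull is wrong with probability at least $1/2$. So $\MQ^{(m)}(\frac12-\epsilon)\ge1$. Put $Y=9C_0^2Y_*$ and $r=\sqrt{T/(6Y)}$. It suffices to show that, if $r\ge1$, there are at most $m$ models on which no algorithm is $(r,\frac12-\epsilon)$-valid.

Take the grid $y_1,\dots,y_J=Y$ of Corollary~\ref{cor:grid}, with $J\le k$. Put $g_j=1/(2ry_j)\le1/2$ and $h=g_J=3r/T$, and consider
\[
M_0=\big(\tfrac12,\tfrac12+h\big),\qquad M_j=\big(\tfrac12,\tfrac12-g_j\big)\quad(1\le j\le J).
\]
Suppose that $\ALG$ is valid on these models. Let $Q=\PP^{M_0,\ALG}$, $U=-S_2/r$ and $E_j=\{N_2\le2r^2y_j\}$. The event $E_j$ is exactly $\{L(M_j,X)\le r\}$. On $E_J=\{N_2\le T/3\}$ we have $L(M_0,X)\ge2r$, so $Q(E_J)\le\frac12-\epsilon$.

By \eqref{eq:lr}, $\EE_Q\exp(\lambda U-\lambda^2N_2/(2r^2))=1$, which gives (H1). Also, $d\PP^{M_j,\ALG}/dQ\le e^{\theta_jU}$ with $\theta_j=r(g_j+h)\le1/y_j$, which gives (H2) with $\eta=2\epsilon$. Theorem~\ref{thm:chain} and Lemma~\ref{lem:invert} now yield
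\[
2\epsilon\le C_0F_k(Y)\le F_k(Y_*)/3\le2\epsilon/3,
\]
a contradiction.

\emph{ii) (achievability for a given $r$).} Fix any $\mathcal S$ with $|\mathcal S|\le m$. Let $200\le r\le\sqrt T$, and now put $Y=T/r^2$. Models with gap at most $r/T$ always have $L\le r$, so we discard them. If none remain, there is nothing to prove. Otherwise list the remaining ones, with repetitions if necessary, as $M_1,\dots,M_{k+1}$ with gaps $g_1\ge\dots\ge g_{k+1}$. Put $y_i=\max\{1,1/(rg_i)\}\le Y$.

We verify the hypotheses of Theorem~\ref{thm:mix}. Let $G$ play one uniformly chosen arm throughout, and let $B_*$ play the optimal arm of $M_{k+1}$. For $B_{j,d}$, use Lemma~\ref{lem:etc} with $y=y_j$ and with $a$ the optimal arm of $M_{j-1}$. Part (b) of the lemma applies to every $i\ge j$, since $y_j>1$ implies $g_i=1/(ry_i)$. If $y_1>1$, take $B_1$ from Lemma~\ref{lem:etc} with $y=y_1$ and $d=1$. If $y_1=1$, take $B_1$ from Lemma~\ref{lem:sprt}; since $g_ir\ge1/y_i$, it has
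\[
\adv_i\ge\tfrac12\big(1-e^{-1/(800y_i)}\big)\ge\frac1{3200\,y_i}.
\]
So for a universal $c_2\in(0,1]$, some algorithm is $(r,\frac12-c_2F_k(Y))$-valid on $\mathcal S$.

\emph{iii) (choice of $r$).} Take $r=\max\{200,\sqrt{T/Y_*}/c_2\}$. If $r\le\sqrt T$, then $1\le Y\le c_2^2Y_*$, and Lemma~\ref{lem:invert} gives $c_2F_k(Y)\ge\epsilon$. Hence $\MQ(\frac12-\epsilon;\mathcal S)\le r$. If $r>\sqrt T$, then \eqref{eq:sprt} gives $\MQ(\frac12-\epsilon;\mathcal S)\le\MQ(\frac14)\le25r$.
\end{proof}

\begin{corollary}[True rate and number of models]\label{cor:count}
For $T\ge1$ and $0<\epsilon\le1/4$, we have $\MQ(\frac12-\epsilon)\asymp1+\sqrt{\epsilon T}$. If moreover $T\ge\epsilon^{-2}$ and $u=2^{-m}\log(1/\epsilon)$, then for universal $c,C>0$,
\[
c\,e^{-3u}\ \le\ \frac{\MQ^{(m)}(\frac12-\epsilon)}{\MQ(\frac12-\epsilon)}\ \le\ C\,e^{-u}.
\]
Thus $\log_2\log(1/\epsilon)+O(1)$ models are necessary and sufficient to prove the true rate up to a constant factor.
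\end{corollary}

\begin{proof}
As $m\to\infty$, $\psi_m(\epsilon)\to\sqrt\epsilon$. So Theorem~\ref{thm:hierarchy} gives the lower bound on $\MQ$, and \eqref{eq:sprt} gives the upper bound. Lemma~\ref{lem:invert} shows that $\psi_m(\epsilon)\ge\epsilon$, so the additive constants can be dropped when $T\ge\epsilon^{-2}$. The ratio then has order
\[
\psi_m(\epsilon)/\sqrt\epsilon=\epsilon^{1/(2^m-2)}(1+2u)^{-(1-\alpha_m)/2},
\]
which lies between $e^{-3u}$ and $e^{-u}$.
\end{proof}

\begin{remark}
Since $\psi_2(\epsilon)=\epsilon$, the bound \eqref{eq:source} is the best two-point bound up to constants and the cost of the first pull. It nevertheless misses the truth by a factor of order $\epsilon^{-1/2}$ when $T\ge\epsilon^{-2}$. The correct dependence on the risk level is $\log\frac1{2\delta}$ in place of $\log\frac1{4\delta(1-\delta)}$. These two functions are comparable for $\delta\le1/4$, where the pair of models in~\cite{bzos}, shifted into $[0,1]^2$ and with its gap capped at $1$, already gives the right order.
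\end{remark}

\section{The $K$-armed Gaussian Bandit}

With $K$ arms, playing one uniformly chosen arm throughout shows that $\MQ(\delta)=0$ for $\delta\ge1-1/K$. The next theorem covers all other risk levels. We write $\mathbf e_a$ for the $a$th unit vector and $\mathbf 1$ for the all-ones vector.

\begin{theorem}[All risk levels]\label{thm:K}
Uniformly over $K\ge2$, $T\ge1$ and $0<\delta<1-1/K$,
\[
\MQ(\delta)\asymp\min\big\{T,\ 1+\sqrt{T\Lambda}\big\},\qquad\Lambda:=(K-1)\log\frac{K-1}{K\delta}.
\]
\end{theorem}

\begin{proof}
Put $\kappa=K(1-\delta)>1$. Then $\Lambda=-(K-1)\log\big(1-\frac{\kappa-1}{K-1}\big)\ge\kappa-1$.

For the converse, let $\ALG$ be $(r,\delta)$-valid. Some arm $a$ is pulled first with probability at most $1/K$, so the model $\mathbf e_a$ forces $r\ge1$. We may assume $r<T/3$, and we show that $\Lambda\le Cr^2/T$ for a universal $C$. Write $V_a=T-N_a$. The events $\{V_a\le T/3\}$ are disjoint.

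\emph{i) (one scale).} Let $h=3r/T$. Let $P_0$ and $P_a$ be the laws of $X$ in the models $0$ and $h\mathbf e_a$. Under $P_a$, the event $\{L\le r\}$ is $\{V_a\le T/3\}$. The divergence decomposition \cite[Lemma~15.1]{ls} gives $\sum_a\KL(P_0\|P_a)=h^2T/2$. The average over $a$ of the probability of $\{V_a\le T/3\}$ is at most $1/K$ under $P_0$, and at least $1-\delta$ under $P_a$. By data processing, and by convexity and monotonicity of the binary divergence $\kl$,
\begin{equation}\label{eq:onescale}
\Lambda-\log\kappa=K\kl(1/K,1-\delta)\le\frac{9r^2}{2T}.
\end{equation}
Put $Y=T/(3r^2)$. If $Y<1$, then $\log\kappa\le\log(1+\Lambda)\le(1+\Lambda)/2$ gives $\Lambda\le9r^2/T+1\le12r^2/T$. So assume $Y\ge1$.

\emph{ii) (all scales).} Take the unrestricted grid of Corollary~\ref{cor:grid}, and let $Q=\PP^{\mathbf 1,\ALG}$. Let $\hat a$ be the most pulled arm, with ties broken by index. Put
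\[
U=-\frac1r\sum_{a\ne\hat a}S_a,\qquad E_j=\{V_{\hat a}\le r^2y_j\}.
\]
Consider the model with mean $1$ at arm $a$ and mean $1-1/(ry_j)$ elsewhere. Since $r^2y_j\le T/3$, its event $\{L\le r\}$ is $E_j\cap\{\hat a=a\}$. On this event its likelihood ratio is at most $e^{U/y_j}$. Summing over $a$ gives $\EE_Q[e^{U/y_j};E_j]\ge\kappa$, so (H2) holds with $\eta=\kappa-1$.

To obtain (H1) without a factor depending on $K$, let $\xi$ be uniform on $\{0,1\}^K$ and independent of $X$. Put $s=2\lambda/r$ and $Z_\xi=\sum_a\xi_a(-sS_a-s^2N_a/2)$. By \eqref{eq:lr}, $\EE_Qe^{Z_\xi}=1$ for each value of $\xi$. For a fixed transcript, the mean of $Z_\xi$ given $\xi_{\hat a}=0$ is $\lambda U-\lambda^2V_{\hat a}/r^2$. Jensen's inequality therefore gives
\[
e^{\lambda U-\lambda^2V_{\hat a}/r^2}\le\EE_\xi\big[e^{Z_\xi}\mid\xi_{\hat a}=0\big]\le2\,\EE_\xi e^{Z_\xi}.
\]
Taking expectations under $Q$ proves (H1). By Theorem~\ref{thm:chain}, $\log\kappa\le\kappa-1\le6C_0r^2/T$. Adding this to \eqref{eq:onescale} completes the converse.

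\emph{iii) (achievability).} Always $L\le T$. We use the following result \cite[Thm.~1]{leeoh}. For $s$ arms with means in $[0,1]$ and $1$-sub-Gaussian noise, and for each $b>0$, some algorithm has
\[
L\le\frac{T\log(4/\delta')}b+\frac32bs+s
\]
with probability at least $1-\delta'$. Choosing $b=\sqrt{T\log(4/\delta')/s}$ and using $L\le T$ gives $L\le4\sqrt{sT\log(4/\delta')}$ with that probability.

Draw $s$ of the $K$ arms uniformly at random, and run an $s$-armed algorithm on them at risk level $\delta'$. The subset contains an optimal arm with probability at least $s/K$. The overall risk level is therefore at most $\delta$ if $s(1-\delta')\ge\kappa$. There are three cases.
\begin{itemize}
\item If $\kappa\le3/2$, take $s=2$ and $\delta'=1-\kappa/2$, and use \eqref{eq:sprt}. Here $\log(1/(2\delta'))\le2(\kappa-1)\le2\Lambda$.
\item If $\kappa>3/2$ and $\delta\ge1/2$, take $s=\lceil2\kappa\rceil\le K$ and $\delta'=1/2$. Here $s\le8(\kappa-1)\le8\Lambda$.
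\item If $\kappa>3/2$ and $\delta<1/2$, take $s=K$ and $\delta'=\delta$. Here $\rho:=(K-1)/(K\delta)\ge4/3$ and $4/\delta\le8\rho$, so $K\log(4/\delta)\le18\Lambda$.
\end{itemize}
In each case the guaranteed regret is at most a universal multiple of $1+\sqrt{T\Lambda}$.
\end{proof}

The need for many models is tied to the guessing threshold, and this threshold can be small. Suppose that at most one of $K$ arms is faulty, so that the model class is $\{\mathbf 1-g\mathbf e_a:\ 1\le a\le K,\ 0\le g\le1\}$. Guessing now fails with probability at most $1/K$.

\begin{corollary}[A small risk level]\label{cor:faulty}
For this class, $\MQ(1/K)=0$. For $0<\epsilon\le1/(2K)$ and $m\ge2$, there are constants $c_K,C_K>0$ depending only on $K$ such that
\[
c_K\big(1+\sqrt{\epsilon T}\big)\le\MQ\big(\tfrac1K-\epsilon\big)\le C_K\big(1+\sqrt{\epsilon T}\big),\qquad
\MQ^{(m)}\big(\tfrac1K-\epsilon\big)\le C_K\big(1+\epsilon^{\alpha_m}\sqrt T\big).
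\]
\end{corollary}

\begin{proof}
Draw two arms uniformly at random, and run a two-armed algorithm on them at risk level $\frac12-\frac{K\epsilon}2$. The regret is zero unless the pair contains the faulty arm, which has probability at most $2/K$. A family of $m$ models restricts to at most $m$ models on each pair. So both upper bounds follow from Corollary~\ref{cor:count} and Theorem~\ref{thm:hierarchy}.

For the converse, let $\ALG$ be $(r,\frac1K-\epsilon)$-valid. Some arm is pulled first with probability at least $1/K$, so $r\ge1$. Put $Y=T/(2Kr^2)$. If $Y<1$, then $r^2>\epsilon T$ and we are done. Otherwise take the unrestricted grid of Corollary~\ref{cor:grid} and $Q=\PP^{\mathbf 1,\ALG}$. Some arm $a$ has $Q(N_a\ge T/K)\ge1/K$. Put $U=-S_a/r$ and $E_j=\{N_a\le r^2y_j\}$, so that $Q(E_J)\le1-1/K$. Then \eqref{eq:lr} gives (H1), and validity in the models $\mathbf 1-\mathbf e_a/(ry_j)$ gives (H2) with $\theta_j=1/y_j$ and $\eta=\epsilon$. Hence $\epsilon\le2C_0/Y=4KC_0r^2/T$.
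\end{proof}

\section{Conclusion and Future Work}

Beating random guessing by $\epsilon$ in a two-armed Gaussian bandit costs regret of order $1+\sqrt{\epsilon T}$, and certifying this cost takes about $\log_2\log(1/\epsilon)$ hard models. Chaining Le Cam's method across scales gives the best bound for every number of models, and it completes the minimax quantile curve for $K$ arms up to constants. We have not optimized these constants, and the sharp constant in front of $\sqrt{\epsilon T}$ remains open. It would also be interesting to find the $m$-point hierarchy jointly in $m$ and $K$, and to learn how many scales are needed in linear bandits and episodic reinforcement learning.

\end{document}
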